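\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\bn}{\mathbf n}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Least-squares polynomials]{Least-squares multivariate polynomials and Szeg\H{o}'s theorem along a diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

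\begin{abstract}
Consider the polynomials of degree $n$ in $d$ variables whose top-degree coefficients add up to one. Dressler, Foucart, Joldes, de Klerk, Lasserre and Xu showed that their least uniform norm on a diagonally-determined set depends only on the diagonal of the set. We ask what replaces this result in a weighted $L^2$-norm, and answer with an exact asymptotic formula. The weight enters only through its geometric mean on the diagonal, while the set enters through an integral of a power of its width. No curvature condition is needed. With a longest parallel chord in place of the diagonal, the formula holds for every strictly convex body that is centrally symmetric or of class $C^{1,1}$. The same proof gives strong asymptotics for the Christoffel function at every real point outside such a body. An example shows that strict convexity alone is not enough.
\end{abstract}

\maketitle

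\section{Introduction}

Two classical results measure how small a monic polynomial of degree $n$ can be on an interval of length $\ell$. In the uniform norm the minimum is $2(\ell/4)^n$, attained by a rescaling of the Chebyshev polynomial $T_n$. In $L^2(w)$, Szeg\H{o}'s theorem \cite[Chapter XII]{Sz} says that the square of the minimum is asymptotic to
\begin{equation}\label{eq:szego}
2\pi\, G(w)\,(\ell/4)^{2n+1},
\end{equation}
provided that the geometric mean $G(w)$ of the weight, with respect to the arcsine distribution, is positive.

Dressler et al.\ \cite{D} studied the following multivariate version of the first problem. Let $\Pi_n^d$ be the space of real polynomials of degree at most $n$ on $\RR^d$, and write $\widehat P$ for the homogeneous part of degree $n$ of $P\in\Pi_n^d$. With $\one=(1,\dots,1)$, the monic polynomials are replaced by
\[
\Pi_n^*=\{P\in\Pi_n^d:\widehat P(\one)=1\}.
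\]
They call a set $\Omega$ \emph{diagonally-determined} if $\{t:t\one\in\Omega\}$ is an interval $[a,b]$ and some vector $\bv$ satisfies
\begin{equation}\label{eq:dd}
\langle\bv,\one\rangle=1,\qquad a\le\langle\bv,\bx\rangle\le b\quad\text{for all }\bx\in\Omega.
\end{equation}
On such a set the least uniform norm in $\Pi_n^*$ is $2(\ell/4)^n$ with $\ell=b-a$, and it is attained by a Chebyshev polynomial in the variable $\langle\bv,\bx\rangle$. For convex bodies, related uniform-norm problems were solved by Rivlin and Shapiro \cite{RiSh}, Kro\'o and Schmidt \cite{KS}, and R\'ev\'esz and Sarantopoulos \cite{ReSa}. Their work covers growth at exterior points, and \cite{ReSa} also bounds $\widehat P$ sharply in terms of longest chords.

We ask whether Szeg\H{o}'s theorem also has a counterpart for $\Pi_n^*$, and how much of it the diagonal determines.

\begin{defn}
For a weight $w$ on $\Omega\subset\RR^d$, let $\|P\|_w^2=\int_\Omega P^2w\,d\bx$ and
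\[
E_n(w)=\min_{P\in\Pi_n^*}\|P\|_w .
\]
The minimizer is the \emph{least-squares polynomial} of degree $n$. We also put
\[
K_n(\bz)=\max_{0\ne P\in\Pi_n^d}P(\bz)^2/\|P\|_w^2,\qquad \bz\in\RR^d.
\]
\end{defn}

The function $1/K_n$ is the Christoffel function, and $E_n(w)^{-2}=\lim_{t\to\infty}t^{-2n}K_n(t\one)$. Thus our question concerns $K_n$ at a real point at infinity.

Most work on the multivariate Christoffel function deals with points of the support; see \cite{KL,LPP}. Outside the support, pluripotential theory gives the limit of $K_n^{1/n}$; see \cite{BPSS,LPP}. For Lebesgue measure on a convex body, the uniform-norm results above and Nikolskii's inequality determine $E_n$ and $K_n(\bz)$ up to a power of $n$. More is available when the orthogonal polynomials are explicit, as for the classical weights on the ball, cube and simplex \cite{DX}; see also \cite[Section 7]{BPSS}. We know of no earlier result that identifies the power of $n$ for a general smooth convex body.

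\subsection*{Contribution}
Let $W(\bv)=\max_\Omega\langle\bv,\cdot\rangle-\min_\Omega\langle\bv,\cdot\rangle$ be the width function of a convex body $\Omega$. The least uniform norm is the minimum of $2(W(\bv)/4)^n$ over the hyperplane $\langle\bv,\one\rangle=1$. We prove that in $L^2$ this minimum is replaced by an integral:
\begin{equation}\label{eq:main}
E_n(w)^{-2}\sim\frac{n^{d-1}}{(2\pi)^d\,G(w)}\int_{\langle\bv,\one\rangle=1}\Big(\frac4{W(\bv)}\Big)^{2n+d}dv_2\cdots dv_d .
\end{equation}
Here $\sim$ means that the ratio tends to $1$, and $G(w)$ is Szeg\H{o}'s geometric mean on the longest chord parallel to $\one$. For a diagonally-determined body this chord is the diagonal. For $d=1$ the formula is \eqref{eq:szego}.

We need one geometric hypothesis on the chord, which we call \emph{regularity}. It allows vertices, points of zero curvature, and boundaries with no power-law behavior. Under the same hypothesis we find the strong asymptotics of $K_n(\bz)$ for real $\bz\notin\Omega$.

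The proof uses two devices with earlier origins. Superpositions of ridge polynomials appear, for the disk, in Logan and Shepp \cite{LS}. Restriction to inscribed ellipses was used by Sarantopoulos \cite{Sa} for Bernstein inequalities, and by Burns, Levenberg and Ma'u \cite{BLM} for the extremal function. We show that a Fourier transform over a family of thin ellipses makes the two resulting bounds agree.

\subsection*{Organization of this paper}
Section~\ref{sec:reg} introduces regular diameters and gives examples. Section~\ref{sec:main} states the main result, Theorem~\ref{thm:normal}, and derives \eqref{eq:main} and other consequences. The two halves of its proof occupy Sections~\ref{sec:ridge} and~\ref{sec:dual}. Section~\ref{sec:end} lists what remains open.

\section{Regular diameters}\label{sec:reg}

Throughout, $d\ge2$, $m=d-1$, and $\Omega\subset\RR^d$ is compact and convex with nonempty interior. The closed Euclidean unit ball of $\RR^m$ is denoted by $B$.

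A chord $[\ba,\bb]$ is an (affine) \emph{diameter} if $\Omega$ lies between two parallel hyperplanes through $\ba$ and $\bb$. So $\Omega$ is diagonally-determined exactly when its diagonal is a diameter. A longest chord in any given direction is a diameter.

Every $\bz\notin\Omega$ lies on the line of a diameter. We recall the argument. Put
\begin{equation}\label{eq:tv}
t_\bv(\bz)=\frac{2\langle\bv,\bz\rangle-\max_\Omega\langle\bv,\cdot\rangle-\min_\Omega\langle\bv,\cdot\rangle}{W(\bv)},\qquad t_0=\max_{\bv\neq0}t_\bv(\bz)>1 .
\end{equation}
Comparing support functions gives $\bz=\frac{1+t_0}2\bb+\frac{1-t_0}2\ba$ with $\ba,\bb\in\Omega$. A maximizing $\bv$ is then normal to supporting hyperplanes at $\ba$ and $\bb$.

\emph{Normal coordinates} for a diameter are affine coordinates $(t,y)\in\RR\times\RR^m$ in which
\[
\ba=(-1,0),\qquad \bb=(1,0),\qquad \Omega\subset\{|t|\le1\}.
\]
In these coordinates we define, for $s\in\RR^m$,
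\[
h_\pm(s)=\max_{(t,y)\in\Omega}\{\pm(t+s\cdot y)\}-1,\qquad h=\tfrac12(h_++h_-).
\]
These functions are convex and nonnegative, and vanish at $0$. The symmetric body $\Delta=\frac12(\Omega-\Omega)$ is described by the inequalities $|t+s\cdot y|\le1+h(s)$, $s\in\RR^m$. Hence, for $0<\delta\le1$,
\begin{equation}\label{eq:Y}
Y_\delta\coloneqq\{y:(1-\delta,\pm y)\in\Delta\}=\{y:|s\cdot y|\le\delta+h(s)\text{ for all }s\},
\end{equation}
where both signs are required. This is a symmetric convex body in $\RR^m$.

\begin{defn}\label{def:reg}
A diameter is \emph{regular} if it has normal coordinates with the following property. For each $R>0$ and all sufficiently small $\delta>0$,
\begin{equation}\label{eq:reg}
\big((1-\delta)\cos\theta,\;Ry\sin\theta\big)\in\Omega\qquad\text{for all }y\in Y_\delta,\ \theta\in\RR .
\end{equation}
\end{defn}

For a regular diameter we always use such coordinates. Taking $\theta=\pi/2$ shows that $\diam Y_\delta\to0$, and that $\Omega$ contains a double cone $\{|y|\le r(1-|t|)\}$. In particular,
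\begin{equation}\label{eq:dist}
\dist\big((\cos\theta,0),\partial\Omega\big)\ge c\sin^2\theta\quad\text{for some }c>0.
\end{equation}

\begin{prop}\label{prop:reg}
A diameter $[\ba,\bb]$ is regular in each of the following cases.
\begin{enumerate}
\item[(a)] $\frac12(\bb-\ba)$ is an extreme point of $\Delta$, and $\Omega$ is centrally symmetric.
\item[(b)] $\frac12(\bb-\ba)$ is an extreme point of $\Delta$, and each of $\ba,\bb$ lies in a closed Euclidean ball of positive radius contained in $\Omega$.
\item[(c)] The diameter meets the interior of $\Omega$, and $\{h=0\}$ has nonempty interior.
\end{enumerate}
In particular, all diameters are regular if $\Omega$ is strictly convex and either centrally symmetric or of class $C^{1,1}$.
\end{prop}

\begin{proof}
Any cluster point $y$ of the sets $Y_\delta$, as $\delta\to0$, satisfies $(1,\pm y)\in\Delta$. So $\diam Y_\delta\to0$ in cases (a) and (b).

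(a) Let $\mathbf c$ be the center. The extreme point $\frac12(\bb-\ba)$ is the midpoint of $\bb-\mathbf c$ and $\mathbf c-\ba$, which lie in $\Delta$. Hence $\mathbf c=0$ and $\Omega=\Delta$ in normal coordinates. If $R|\tan\theta|\le1$, the point in \eqref{eq:reg} equals $\cos\theta\,(1-\delta,Ry\tan\theta)$, which is in $\Delta$. Otherwise $|\cos\theta|\le R/\sqrt{1+R^2}$, and the point is within $R\diam Y_\delta$ of a fixed compact subset of the interior.

(b) In normal coordinates, $\Omega$ contains the balls of radius $r$ centered at $\pm(1-r,0)$, for some small $r$. Their convex hull contains the ellipsoid $t^2+|y|^2/r^2\le1$. So \eqref{eq:reg} holds once $R\diam Y_\delta\le r$.

(c) Here $\Omega$ contains a double cone $\{|y|\le r(1-|t|)\}$, and $Y_\delta\subset C\delta B$ by \eqref{eq:Y}. It remains to note that
\[
1-(1-\delta)|\cos\theta|\ge\max\{\delta,\tfrac12\sin^2\theta\}\ge\sqrt{\delta/2}\,|\sin\theta| .
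\]

Finally, if $\Omega$ is strictly convex, then $(1,0)$ is the only point of $\Delta$ with $t=1$, so it is extreme.
\end{proof}

\begin{defn}
A bounded measurable weight $w\ge0$ on $\Omega$ is \emph{admissible} for a regular diameter if it is continuous at each point of the open segment $(\ba,\bb)$, and if
$w\ge c\dist(\cdot,\partial\Omega)^\beta$ on a neighborhood of $[\ba,\bb]$ in $\Omega$, for some $c>0$ and $\beta\ge0$. We write $w_0(\theta)=w(\cos\theta,0)$ and, for $0\le\rho<1$,
\[
G_\rho(w)=\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\rho^2}{|e^{i\theta}-\rho|^2}\log w_0(\theta)\,d\theta\Big),\qquad G(w)=G_0(w).
\]
\end{defn}

By \eqref{eq:dist}, $G_\rho(w)>0$. An admissible weight may vanish away from the diameter. Our results therefore also cover non-convex compact sets that agree with their convex hull near a regular diameter of the hull.

\section{Least-squares polynomials for a regular diameter}\label{sec:main}

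Let $J(\zeta)=\frac12(\zeta+\zeta^{-1})$. Fix $0\le\rho<1$ and put $\kappa=(1+\rho)/(1-\rho)$. For $P\in\Pi_n^d$, written in normal coordinates, $\zeta^nP(J(\zeta),0)$ is a polynomial in $\zeta$. Let $L_n(P)$ be its value at $\rho$, so that
\[
L_n(P)=\begin{cases}\rho^nP(J(\rho),0),&\rho>0,\\ 2^{-n}\widehat P(1,0),&\rho=0.\end{cases}
\]
We write $\|L_n\|^2$ for the maximum of $L_n(P)^2/\int_\Omega P^2w\,dt\,dy$ over $0\neq P\in\Pi_n^d$.

\begin{thm}\label{thm:normal}
For a regular diameter and an admissible weight,
\begin{equation}\label{eq:normal}
\|L_n\|^2\sim\frac{n^{d-1}}{\pi^d(1-\rho^2)^{d+1}G_\rho(w)}\int_{\RR^m}e^{-n(\kappa h_+(s)+h_-(s)/\kappa)}\,ds .
\end{equation}
\end{thm}

The proof is given in Sections~\ref{sec:ridge} and~\ref{sec:dual}. We first put the result in a form that does not refer to normal coordinates.

\begin{thm}\label{thm:inv}
Let $[\ba,\bb]$ be a regular diameter and $w$ an admissible weight.
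\begin{enumerate}
\item[(i)] If $\bb-\ba$ is parallel to $\one$, then \eqref{eq:main} holds.
\item[(ii)] If $\bz=\frac{1+t_0}2\bb+\frac{1-t_0}2\ba$, where $t_0=J(\rho)$ and $0<\rho<1$, then
\[
K_n(\bz)\sim\frac{2\,n^{d-1}}{\pi^d(1-\rho^2)^{d+1}G_\rho(w)}\int_{S^{d-1}}T_n\big(t_\bv(\bz)\big)^2\Big(\frac2{W(\bv)}\Big)^d d\bv ,
\]
where $t_\bv$ is as in \eqref{eq:tv} and $d\bv$ is surface measure.
\end{enumerate}
\end{thm}

\begin{proof}
Put $u=\kappa h_++h_-/\kappa$ and $\Phi(\lambda)=\int e^{-\lambda u}ds$. For $c\ge1$, convexity gives $cu(s)\le u(cs)$, and hence
\[
c^{-m}\Phi(\lambda)\le\Phi(c\lambda)\le\Phi(\lambda).
\]
It follows that exponentially small terms are negligible compared with $\Phi(n)$. It also follows that multiplying the exponent by a function with values in $[1-\varepsilon,1+\varepsilon]$ changes $\Phi(n)$ by a factor $1+O(\varepsilon)$, uniformly in $n$. Note that $u$ is comparable to $h$, and that $(1+h)^{-d}=(2/W(1,s))^d$ is integrable on $\RR^m$.

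For $\rho=0$ we have $u=2h$. Splitting the integral at $u=\varepsilon$ gives
\begin{equation}\label{eq:lap1}
\Phi(n)\sim\int(1+h)^{-2n-d}ds .
\end{equation}
For $\rho>0$, the number $t_s=t_{(1,s)}(\bz)$ exceeds $-1$ and satisfies
\[
t_0-t_s=\frac{(t_0+1)h_++(t_0-1)h_-}{2(1+h)}=\frac{\sqrt{t_0^2-1}}{2(1+h)}\,u .
\]
Thus $4\rho^{2n}T_n(t_s)^2$ equals $(1+o(1))e^{-nu(1+O(\varepsilon))}$ on $\{u\le\varepsilon\}$, and is exponentially small, uniformly, elsewhere. Therefore
\begin{equation}\label{eq:lap2}
\Phi(n)\sim4\rho^{2n}\int T_n(t_s)^2(1+h)^{-d}ds .
\end{equation}

If $f$ is even and homogeneous of degree $-d$, then $\int_{S^{d-1}}f=2\int f(1,s)\,ds$, and $\int_{S^{d-1}}f\circ A=|\det A|^{-1}\int_{S^{d-1}}f$ for every invertible matrix $A$. By the first identity, \eqref{eq:normal} and \eqref{eq:lap2} give (ii) in normal coordinates. Likewise, \eqref{eq:normal} and \eqref{eq:lap1} give, for $\be=(1,0)$,
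\[
\max_P\frac{\widehat P(\be)^2}{\|P\|_w^2}\sim\frac{n^{d-1}}{2(2\pi)^dG(w)}\int_{S^{d-1}}\langle\bv,\be\rangle^{2n}\Big(\frac4{W(\bv)}\Big)^{2n+d}d\bv .
\]
By the second identity, both relations are preserved by affine changes of coordinates. The last one is also homogeneous in $\be$, so we may take $\be=\one$. The two identities, applied with the unimodular map $\bv\mapsto(\langle\bv,\one\rangle,v_2,\dots,v_d)$, then yield \eqref{eq:main}.
\end{proof}

The integrals can be evaluated when the two ends of the diameter are curved.

\begin{cor}\label{cor:smooth}
Let $\partial\Omega$ be $C^2$ with positive Gauss curvature near the ends of a diameter $[\ba,\bb]$. Let $\bn$ be the unit normal at $\bb$, and let $R_\ba,R_\bb$ be the inverses of the second fundamental forms, viewed as positive operators on $\bn^\perp$. Then the diameter is regular. For admissible $w$, and $\bz$ as in Theorem~\ref{thm:inv},
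\[
K_n(\bz)\sim\frac{2^d\,n^{(d-1)/2}\,\rho^{-2n}}{(\pi W(\bn))^{(d+1)/2}(1-\rho^2)^{d+1}G_\rho(w)\sqrt{\det(\kappa R_\bb+\kappa^{-1}R_\ba)}} .
\]
If $\bb-\ba=\ell\one$, then
\[
E_n(w)^2\sim2^{-d}(\pi W(\bn))^{(d+1)/2}\sqrt{\det(R_\ba+R_\bb)}\;G(w)\,n^{-(d-1)/2}(\ell/4)^{2n}.
\]
\end{cor}

\begin{proof}
Proposition~\ref{prop:reg}(b) applies. Use the coordinates $\bx=\frac12(\ba+\bb)+\frac t2(\bb-\ba)+y$ with $y\in\bn^\perp$, so that $d\bx=\frac12W(\bn)\,dt\,dy$. Near $\bb$ the boundary is given by $t=1-\langle R_\bb^{-1}y,y\rangle/W(\bn)+o(|y|^2)$. Hence $h_+(s)=\frac14W(\bn)\langle R_\bb s,s\rangle+o(|s|^2)$, and similarly for $h_-$. Now apply Laplace's method to \eqref{eq:normal}.
\end{proof}

In \cite{D}, the dual of the uniform-norm problem is solved by a measure on $n+1$ Chebyshev points of the diagonal. The least-squares problem has a continuous analogue.

\begin{cor}
In the setting of Theorem~\ref{thm:inv}(i), let $P_n^*$ be the least-squares polynomial. The probability measures $d\nu_n=(P_n^*)^2w\,d\bx/E_n(w)^2$ converge weakly to the arcsine distribution $\mu$ of $[\ba,\bb]$.
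\end{cor}

\begin{proof}
For $\varphi\in C(\Omega)$ and $\varepsilon\in\RR$, the weight $we^{\varepsilon\varphi}$ is admissible, so
\[
\int e^{\varepsilon\varphi}d\nu_n\ge\frac{E_n(we^{\varepsilon\varphi})^2}{E_n(w)^2}\longrightarrow\exp\Big(\varepsilon\int\varphi\,d\mu\Big).
\]
Every weak cluster point $\nu$ thus satisfies $\int e^{\varepsilon\varphi}d\nu\ge\exp(\varepsilon\int\varphi\,d\mu)$, with equality at $\varepsilon=0$. Differentiating there gives $\int\varphi\,d\nu=\int\varphi\,d\mu$.
\end{proof}

\begin{exam}
Let $\Omega$ be diagonally-determined, with a diagonal that meets the interior. Suppose that the set $V$ of vectors satisfying \eqref{eq:dd} has positive measure $|V|$ with respect to $dv_2\cdots dv_d$. Proposition~\ref{prop:reg}(c) applies, and dominated convergence in \eqref{eq:main} gives
\[
E_n(w)^2\sim\frac{(2\pi)^d\,G(w)}{|V|\,n^{d-1}}\Big(\frac{b-a}4\Big)^{2n+d}.
\]
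Each $\bv\in V$ yields a least Chebyshev polynomial, so the least-squares norm measures the size of this family. For the cube $[-1,1]^d$ we have $|V|=1/(d-1)!$ and $E_n(1)^2\sim(d-1)!\,\pi^dn^{1-d}4^{-n}$. This agrees with the value computed from products of Legendre polynomials.
\end{exam}

\begin{exam}
For the unit disk, the orthonormal basis of \cite{LS} gives $E_n(1)^{-2}=\frac{n+1}\pi2^n\binom{2n}n$, in agreement with Corollary~\ref{cor:smooth}. Since \eqref{eq:main} involves only widths, every $C^{1,1}$ planar body of constant width $2$ has the same asymptotics, namely $E_n(1)^2\sim\pi^{3/2}n^{-1/2}2^{-n}$.
\end{exam}

\begin{exam}
The axis of $\{|t|^q+|y|^q\le1\}$, $1<q<\infty$, is regular by Proposition~\ref{prop:reg}(a). Here $1+h_\pm(s)=(1+|s|^{q'})^{1/q'}$ with $1/q+1/q'=1$, so $\|L_n\|^2\sim Cn^{(d-1)/q}$. Together with the cube, this shows that every exponent in $(0,d-1]$ occurs.
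\end{exam}

Regularity cannot be omitted, even for strictly convex bodies.

\begin{exam}\label{ex:fail}
Take $d=2$, $w=1$, $\rho=0$ and $\Omega=\{-1+|y|+y^2\le t\le1-y^4\}$. Then $h_+(s)\ge c\min\{|s|^{4/3},|s|\}$, so the right-hand side of \eqref{eq:normal} is $O(n^{1/4})$.

On the other hand, $\Omega$ lies in the triangle $\{|y|\le1+t\le2\}$. On that triangle the Jacobi--Legendre products
\[
P_{n-j}^{(0,2j+1)}(t)\,(1+t)^jP_j\Big(\frac y{1+t}\Big),\qquad0\le j\le n,
\]
are orthogonal, with squared norms $4^{j+1}/((2j+1)(n+1))$; cf.\ \cite{DX}. Their coefficients of $t^n$ are $2^{j-n}\binom{2n+1}{n-j}P_j(0)$. Shrinking the domain increases $\|L_n\|$, so
\[
\|L_n\|^2\ge\frac{n+1}{4\cdot16^n}\sum_{j=0}^n(2j+1)P_j(0)^2\binom{2n+1}{n-j}^2\ge c\sqrt n .
\]
The last step holds because each even $j\le\sqrt n$ contributes at least a positive constant. Hence \eqref{eq:normal} fails.
\end{exam}

\section{Rescaling and ridge polynomials}\label{sec:ridge}

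In this section and the next we work in normal coordinates, under the hypotheses of Theorem~\ref{thm:normal}. It suffices to show that every sequence of degrees has a subsequence along which \eqref{eq:normal} holds. We therefore pass to subsequences freely.

\subsection{Rescaling the ends of the diameter}
By John's theorem there are $m\times m$ matrices $M_n$, with $\det M_n>0$, such that
\[
M_nB\subset Y_{1/n}\subset\sqrt m\,M_nB .
\]
Regularity gives $M_n\to0$. Define
\[
C_n^\pm=\{(\alpha,\eta):\pm(1-\alpha/n,M_n\eta)\in\Omega\},\qquad H_n^\pm(\xi)=\max_{(\alpha,\eta)\in C_n^\pm}(\xi\cdot\eta-\alpha),
\]
and $H_n=\frac12(H_n^++H_n^-)$. The sets $C_n^\pm$ are convex, contain the origin, and lie in $\{\alpha\ge0\}$. For $\xi=nM_n^{T}s$ we have $H_n^\pm(\xi)=nh_\pm(s)$. By \eqref{eq:Y}, the choice of $M_n$ means that
\begin{gather}
|\xi|\le1+H_n(\xi)\quad\text{for all }\xi,\label{eq:J1}\\
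|\xi\cdot\eta|\le1+H_n(\xi)\ \text{ for all }\xi\quad\Longrightarrow\quad|\eta|\le\sqrt m.\label{eq:J2}
\end{gather}

Along a subsequence, $C_n^\pm$ converges to a closed convex set $C^\pm$ in the sense of Painlev\'e and Kuratowski \cite[Theorem 4.18]{RW}. That is, each point of $C^\pm$ is a limit of points of $C_n^\pm$, and each cluster point of such points lies in $C^\pm$. Put
\[
H^\pm(\xi)=\sup_{(\alpha,\eta)\in C^\pm}(\xi\cdot\eta-\alpha)\in[0,\infty],\qquad I=\int_{\RR^m}e^{-\kappa H^+-H^-/\kappa}\,d\xi,
\]
and let $U$ be the interior of the convex set $\{H^++H^-<\infty\}$.

\begin{lem}\label{lem:limit}
\begin{enumerate}
\item[(i)] We have $H_n^\pm\to H^\pm$ locally uniformly on $U$, and
\[
n^m\det M_n\int e^{-n(\kappa h_++h_-/\kappa)}ds\longrightarrow I\in(0,\infty).
\]
\item[(ii)] Each point of $2B$ has the form $\eta_++\eta_-$ with $(\alpha_\pm,\eta_\pm)\in C^\pm$.
\end{enumerate}
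\end{lem}

\begin{proof}
(i) Clearly $\liminf H_n^\pm\ge H^\pm$ everywhere. Let $\xi\in U$. Then $H^\pm\le A$ on a ball of some radius $r$ about $\xi$, so $\xi\cdot\eta-\alpha\le A-r|\eta|$ on $C^\pm$. Hence $C^\pm\cap\{\xi\cdot\eta\ge\alpha\}$ is bounded. The sets $C_n^\pm\cap\{\xi\cdot\eta\ge\alpha\}$ are convex and contain $0$. They are uniformly bounded, since otherwise they would have cluster points of every norm. They contain the maximizers defining $H_n^\pm(\xi)$, so $H_n^\pm(\xi)\to H^\pm(\xi)$. By convexity the convergence is locally uniform.

The boundary of a convex set is null, so $e^{-\kappa H_n^+-H_n^-/\kappa}$ converges almost everywhere to the integrand of $I$. By \eqref{eq:J1} it is dominated by $e^{2(1-|\xi|)/\kappa}$. This gives the stated limit and $I<\infty$.

To see that $I>0$, consider the convex set $Z_n=\{H_n\le1\}$. It contains $\xi/\max\{1,H_n(\xi)\}$ for every $\xi$. By \eqref{eq:J2}, therefore, $\max_{\xi\in Z_n}|\xi\cdot\nu|\ge m^{-1/2}$ for every unit vector $\nu$. We can thus choose $m$ points of $Z_n$, each at distance at least $m^{-1/2}$ from the span of the preceding ones. With $0$ they span a simplex of volume at least $m^{-m/2}/m!$, on which $e^{-\kappa H_n^+-H_n^-/\kappa}\ge e^{-2\kappa}$.

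(ii) If $\eta\in B$, then $(1-1/n,M_n\eta)\in\Delta$. So there are $(\alpha_\pm,\eta_\pm)\in C_n^\pm$ with $\alpha_++\alpha_-=2$ and $\eta_++\eta_-=2\eta$. For every $\xi$,
\[
\xi\cdot\eta_\pm\le2(1+H_n(\xi)),\qquad-\xi\cdot\eta_\pm=\xi\cdot\eta_\mp-2\xi\cdot\eta\le4(1+H_n(\xi)).
\]
Thus $|\eta_\pm|\le4\sqrt m$ by \eqref{eq:J2}, and we may take cluster points as $n\to\infty$.
\end{proof}

We use standard facts about Hardy spaces of the disk \cite{Du}, with the $H^2$-norm taken with respect to $d\theta/2\pi$. Let $D$ be the outer function with
\[
|D(e^{i\theta})|^2=w_0(\theta)|\sin\theta|^d,\qquad D(0)>0.
\]
It is bounded and has real Taylor coefficients. Since $|\sin\theta|=\frac12|1-e^{2i\theta}|$, we have $D(\rho)^2=2^{-d}(1-\rho^2)^dG_\rho(w)$. By Lemma~\ref{lem:limit}(i), Theorem~\ref{thm:normal} is reduced to
\begin{equation}\label{eq:goal}
\det M_n\,\|L_n\|^2\longrightarrow\Lambda\coloneqq\frac{I}{(2\pi)^d(1-\rho^2)D(\rho)^2}.
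\end{equation}
We also record a consequence of $M_n\to0$. On each compact subset of $(0,\pi)\times\RR^m$, the point $(\cos\theta,M_n\eta)$ lies in $\Omega$ for large $n$, and
\begin{equation}\label{eq:wconv}
w(\cos\theta,M_n\eta)\to w_0(\theta)\quad\text{uniformly}.
\end{equation}

\subsection{Averages of ridge polynomials}
One ridge polynomial solves the uniform-norm problem. In $L^2$ we average over nearly optimal directions, which produces cancellation away from the diameter.

\begin{prop}\label{prop:lower}
We have $\liminf\det M_n\|L_n\|^2\ge\Lambda$.
\end{prop}

\begin{proof}
Fix a nonzero real function $a\in C_c^\infty(U)$ and a nonzero real polynomial $g(\zeta)=\sum_jg_j\zeta^j$. Fix also smooth functions $\varphi_\pm$ with $\varphi_\pm>H^\pm$ on $\supp a$. For $n>\deg g$ put $p_n=2\sum_jg_jT_{n-j}$, so that
\[
p_n(J(\zeta))=\zeta^{-n}g(\zeta)+\zeta^ng(1/\zeta).
\]
Writing $y=M_n\eta$, define
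\[
\tau_n=\frac{nt+\xi\cdot\eta-\frac12(\varphi_+-\varphi_-)(\xi)}{n+\frac12(\varphi_++\varphi_-)(\xi)},\qquad P_n(t,y)=\int a(\xi)\,p_n(\tau_n)\,d\xi .
\]
Then $P_n\in\Pi_n^d$. On $\Omega$ we have $-n-H_n^-(\xi)\le nt+\xi\cdot\eta\le n+H_n^+(\xi)$. By Lemma~\ref{lem:limit}(i), it follows that $|\tau_n|\le1$ for $(t,y)\in\Omega$, $\xi\in\supp a$ and large $n$.

We claim that
\begin{equation}\label{eq:decay}
|P_n(t,M_n\eta)|\le C(1+|\eta|)^{-d}\quad\text{on }\Omega,
\end{equation}
with $C$ independent of $n$. This is clear for bounded $\eta$. For large $|\eta|$, let $\partial$ denote differentiation in $\xi$ in the direction $\eta/|\eta|$, and let $\chi=n\,\partial\tau_n$. Then
\[
\Big(1+\frac{\varphi_++\varphi_-}{2n}\Big)\chi=|\eta|-\tfrac12\partial(\varphi_+-\varphi_-)-\tfrac12\tau_n\,\partial(\varphi_++\varphi_-).
\]
So on $\supp a$ we have $\chi\ge|\eta|/2$ and, by induction, $|\partial^j\chi|\le C_j|\eta|$ for $j\ge0$. An antiderivative of $T_l$, $l\geq 2$, is $\frac{T_{l+1}}{2(l+1)}-\frac{T_{l-1}}{2(l-1)}$. Hence there are polynomials $p_{n,0}=p_n,p_{n,1},\dots,p_{n,d}$, bounded on $[-1,1]$ uniformly in $n$, with $p_{n,j+1}'=np_{n,j}$. Since $p_{n,j}(\tau_n)=\chi^{-1}\partial[p_{n,j+1}(\tau_n)]$, integrating by parts $d$ times proves \eqref{eq:decay}.

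For bounded $(t,\eta)$,
\begin{equation}\label{eq:tau}
\tau_n=t+\frac\psi n+O(n^{-2}),\qquad\psi=\xi\cdot\eta-\frac{1+t}2\varphi_++\frac{1-t}2\varphi_- .
\end{equation}
With $t=\cos\theta$ this gives, locally uniformly on $(0,\pi)\times\RR^m$,
\[
P_n(\cos\theta,M_n\eta)=2\re\big[e^{-in\theta}g(e^{i\theta})A(\theta,\eta)\big]+o(1),\qquad A=\int a\,e^{i\psi/\sin\theta}d\xi .
\]
By Plancherel's theorem, $\int|A|^2d\eta=(2\pi\sin\theta)^m\|a\|_2^2$. We apply \eqref{eq:wconv} and the Riemann--Lebesgue lemma on compact sets, and \eqref{eq:decay} outside them. The result is
\[
\frac1{\det M_n}\int_\Omega P_n^2w\longrightarrow2\int_0^\pi\!\!\int|gA|^2\,w_0\sin\theta\,d\eta\,d\theta=(2\pi)^d\|gD\|_{H^2}^2\|a\|_2^2 .
\]

Next,
\[
L_n(P_n)\longrightarrow g(\rho)\int a\,e^{-\frac12(\kappa\varphi_++\varphi_-/\kappa)}d\xi .
\]
For $\rho=0$ this holds because the coefficient of $t^n$ in $p_n(\tau_n)$ is $2^ng_0\,(1+\frac{\varphi_++\varphi_-}{2n})^{-n}$. For $\rho>0$, apply \eqref{eq:tau} at $t_0=J(\rho)$ and $\eta=0$. There $\rho^np_n(\tau_n)\to g(\rho)\exp(\psi/\sqrt{t_0^2-1})$, and the exponent equals $-\frac12(\kappa\varphi_++\varphi_-/\kappa)$.

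Letting $\varphi_\pm\to H^\pm$ uniformly on $\supp a$, we conclude that
\[
\liminf\det M_n\|L_n\|^2\ge\frac1{(2\pi)^d}\cdot\frac{g(\rho)^2}{\|gD\|_{H^2}^2}\cdot\frac{\big(\int a\,e^{-\frac12(\kappa H^++H^-/\kappa)}\big)^2}{\|a\|_2^2}.
\]
The supremum of the last factor over $a$ is $I$. Since $D$ is outer, $gD$ can approximate $(1-\rho\zeta)^{-1}$ in $H^2$. So the supremum of the middle factor over $g$ is $(1-\rho^2)^{-1}D(\rho)^{-2}$.
\end{proof}

\section{The dual bound and inscribed ellipses}\label{sec:dual}

We now show that no polynomial does better. Choose $P_n\in\Pi_n^d$ with
\[
\int_\Omega P_n^2w\,dt\,dy=\det M_n,\qquad L_n(P_n)^2=\det M_n\|L_n\|^2 .
\]
We shall construct a function $f_\rho\in L^1(\RR^m)$ with $\|f_\rho\|_1^2\le\Lambda$, and then show that $L_n(P_n)\to\int f_\rho$ along a subsequence.

\subsection{The limiting amplitude}
On $\Sigma=\{(\theta,\eta):0<|\theta|<\pi,\ \eta\in\RR^m\}$ put
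\[
q_n(\theta,\eta)=e^{in\theta}P_n(\cos\theta,M_n\eta).
\]
By \eqref{eq:wconv}, these functions are bounded in $L^2$ of every compact subset of $\Sigma$. We may assume that they converge weakly on such sets to a function $q$. It satisfies $q(-\theta,\eta)=\overline{q(\theta,\eta)}$.

Let $d\sigma=w_0\sin\theta\,d\theta\,d\eta$ on $(0,\pi)\times\RR^m$, and let $\phi$ be continuous with compact support there. The Cauchy--Schwarz inequality and the Riemann--Lebesgue lemma give
\[
2\re\int q_n\bar\phi\,d\sigma=\int P_n(\cos\theta,M_n\eta)\cdot2\re(e^{in\theta}\bar\phi)\,d\sigma\le\sqrt2\,\|\phi\|_{L^2(\sigma)}+o(1).
\]
Hence $\int|q|^2d\sigma\le\frac12$. Define $F$ and its partial Fourier transform $f$, in the $L^2$ sense, by
\[
F(e^{i\theta},b)=q(\theta,b\sin\theta)=\int f(e^{i\theta},\xi)e^{i\xi\cdot b}d\xi,\qquad b\in\RR^m .
\]
Then $\int_{-\pi}^\pi\int|DF|^2\,db\,d\theta\le1$. By Plancherel's theorem,
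\begin{equation}\label{eq:N}
\int\mathcal N(\xi)^2d\xi\le(2\pi)^{-d},\qquad\text{where }\ \mathcal N(\xi)^2=\frac1{2\pi}\int_{-\pi}^\pi|D(e^{i\theta})f(e^{i\theta},\xi)|^2d\theta .
\end{equation}

\subsection{Restriction to ellipses}
Put $S(\zeta)=(\zeta-\zeta^{-1})/2i$ and $k(\zeta)=(1+\zeta)/(1-\zeta)$, so that $k(\rho)=\kappa$. For $\gamma=(\alpha_+,\eta_+;\alpha_-,\eta_-)\in\RR^d\times\RR^d$ define
\begin{gather*}
(\alpha_\gamma(\zeta),\eta_\gamma(\zeta))=\frac{1+J(\zeta)}2(\alpha_+,\eta_+)-\frac{1-J(\zeta)}2(\alpha_-,\eta_-),\\
X_n^\gamma(\zeta,b)=\Big(J(\zeta)-\frac{\alpha_\gamma(\zeta)}n,\;M_n\big(\eta_\gamma(\zeta)+bS(\zeta)\big)\Big),\qquad F_n^\gamma=\zeta^nP_n(X_n^\gamma).
\end{gather*}
For real $b$, the curve $\theta\mapsto X_n^\gamma(e^{i\theta},b)$ is an ellipse through the two points $\pm(1-\alpha_\pm/n,M_n\eta_\pm)$. For $b=0$ it is the segment joining them. The function $F_n^\gamma$ is a polynomial in $(\zeta,b)$.

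Call a convergent sequence $(\gamma_n)$ \emph{good} if there is $c>0$ with the following property. For each $R$ and all large $n$, the points $X_n^{\gamma_n}(e^{i\theta},b)$ with $b\in RB$ lie in $\Omega$, at distance at least $c\sin^2\theta$ from $\partial\Omega$. Let $\Gamma$ be the set of limits of good sequences. The distance to $\partial\Omega$ is concave on $\Omega$, so convex combinations of good sequences are good, and $\Gamma$ is convex.

Fix an integer $N\ge\beta+d/2$, where $\beta$ is the exponent in the definition of admissibility.

\begin{lem}\label{lem:good}
The closure of $\Gamma$ contains $C^+\times C^-$. For a good sequence, each $R$, and all large $n$,
\begin{equation}\label{eq:H2}
\int_{RB}\big\|(1-\zeta^2)^NF_n^{\gamma_n}(\cdot,b)\big\|_{H^2}^2\,db\le C .
\end{equation}
This bound is uniform over the convex combinations of finitely many good sequences.
\end{lem}

\begin{proof}
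Let $p\in C^+\times C^-$, and choose $p^{(n)}\in C_n^+\times C_n^-$ tending to $p$. For $0<\varepsilon<\frac12$ put $\gamma_n=(1-2\varepsilon)p^{(n)}+\varepsilon(1,0;1,0)$. Then $X_n^{\gamma_n}(e^{i\theta},b)$ equals
\[
(1-2\varepsilon)X_n^{p^{(n)}}(e^{i\theta},0)+\varepsilon\Big(\big(1-\tfrac1n\big)\cos\theta,\;\varepsilon^{-1}M_nb\sin\theta\Big)+\varepsilon(\cos\theta,0).
\]
The first of the three points lies on a chord of $\Omega$. The second lies in $\Omega$ for large $n$, by regularity. The third satisfies \eqref{eq:dist}. So $(\gamma_n)$ is good, and letting $\varepsilon\to0$ proves the first claim.

For any good sequence and large $n$, the map $(\theta,b)\mapsto X_n^{\gamma_n}(e^{i\theta},b)$ is injective on each of $(0,\pi)\times RB$ and $(-\pi,0)\times RB$. Its Jacobian has modulus $(1+O(1/n))|\sin\theta|^d\det M_n$. Its image approaches the diameter, so $w\ge c'|\sin\theta|^{2\beta}$ there. The normalization of $P_n$ now gives \eqref{eq:H2}. All constants can be chosen uniformly over convex combinations of finitely many good sequences.
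\end{proof}

\begin{lem}\label{lem:fourier}
There is $f_\rho\in L^1(\RR^m)$, with $\|f_\rho\|_1^2\le\Lambda$, that has the following property. If a good sequence $(\gamma_n)$ has a limit $\gamma$ satisfying $\kappa\eta_++\eta_-/\kappa=0$, then
\begin{equation}\label{eq:weak}
F_n^{\gamma_n}(\rho,b)\longrightarrow e^{-\frac12(\kappa\alpha_++\alpha_-/\kappa)}\int f_\rho(\xi)e^{i\xi\cdot b}d\xi\quad\text{weakly in }L^2(B).
\end{equation}
\end{lem}

\begin{proof}
First let $\gamma_n\to\gamma$ be any good sequence. On compact subsets of $\{0<|\theta|<\pi\}$, define $\theta_n$ near $\theta$ by $\cos\theta_n=\cos\theta-\alpha_{\gamma_n}(e^{i\theta})/n$. Then $\theta_n\to\theta$ in $C^1$, and $n(\theta_n-\theta)\to\alpha_\gamma/\sin\theta$ uniformly. Moreover,
\[
F_n^{\gamma_n}(e^{i\theta},b)=e^{in(\theta-\theta_n)}q_n(\theta_n,\eta_{\gamma_n}+b\sin\theta).
\]
Integrating against test functions and changing variables, we see that these functions converge weakly on compact subsets of $\Sigma$ to
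\[
F^\gamma(e^{i\theta},b)=e^{-i\alpha_\gamma/\sin\theta}\,F\big(e^{i\theta},b+\eta_\gamma/\sin\theta\big).
\]
By \eqref{eq:H2}, after multiplication by $(1-\zeta^2)^N$ the convergence holds weakly in $L^2(RB;H^2)$, for each $R$.

The function $1-\zeta^2$ is outer. So for almost every $b$, $DF^\gamma(\cdot,b)$ is the boundary function of an element of the Smirnov class. Also $\iint|DF^\gamma|^2=\iint|DF|^2\le1$. A Smirnov function with square-integrable boundary values lies in $H^2$, and hence $DF^\gamma\in L^2(\RR^m;H^2)$.

This space is preserved by the Fourier transform in $b$. Thus $Df^\gamma\in L^2(\RR^m;H^2)$, where
\begin{equation}\label{eq:fg}
f^\gamma=f\exp\Big(i\,\frac{\xi\cdot\eta_\gamma-\alpha_\gamma}{\sin\theta}\Big)=f\,e^{\frac12(u_+k+u_-/k)},\qquad u_\pm=\xi\cdot\eta_\pm-\alpha_\pm .
\end{equation}
Here we used $k(e^{i\theta})=i\cot(\theta/2)$. The exponential in \eqref{eq:fg} is unimodular on the circle. So for almost every $\xi$, the holomorphic extension of $f^\gamma(\cdot,\xi)$ satisfies
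\[
|f^\gamma(\rho,\xi)|\le c_\rho\,\mathcal N(\xi),\qquad c_\rho=(1-\rho^2)^{-1/2}D(\rho)^{-1}.
\]

The function $f^\gamma(\cdot,\xi)\,e^{-\frac12(u_+k+u_-/k)}$ belongs to the Nevanlinna class and has boundary values $f(\cdot,\xi)$. Functions of that class are determined by their boundary values. Therefore
\[
f_\rho(\xi)\coloneqq f^\gamma(\rho,\xi)\,e^{-\frac12(\kappa u_++u_-/\kappa)}
\]
does not depend on $\gamma\in\Gamma$, up to null sets. This allows us to choose $\gamma$ separately for each frequency $\xi$. Letting $\gamma$ run through a countable dense subset of $\Gamma$, and using Lemma~\ref{lem:good}, we obtain
\[
|f_\rho(\xi)|\le c_\rho\,\mathcal N(\xi)\,e^{-\frac12(\kappa H^+(\xi)+H^-(\xi)/\kappa)}\quad\text{for almost every }\xi .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:N}, $\|f_\rho\|_1^2\le c_\rho^2(2\pi)^{-d}I=\Lambda$.

Finally, evaluation at $\rho$ is bounded on $H^2$ and commutes with the Fourier transform in $b$. So $F_n^{\gamma_n}(\rho,\cdot)$ converges weakly in $L^2(B)$ to $F^\gamma(\rho,\cdot)$, whose transform is $f^\gamma(\rho,\cdot)$. If $\kappa\eta_++\eta_-/\kappa=0$, this transform equals $e^{-\frac12(\kappa\alpha_++\alpha_-/\kappa)}f_\rho$, which proves \eqref{eq:weak}.
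\end{proof}

\subsection{Passing to the limit on the diameter}
It remains to turn the weak convergence \eqref{eq:weak} into convergence at one point. We do this by showing that the complexified ellipses fill a neighborhood of that point.

\begin{lem}\label{lem:point}
Along a subsequence, $L_n(P_n)\to\int f_\rho\,d\xi$.
\end{lem}

\begin{proof}
Let $Q_n(\zeta,b)=\zeta^nP_n(J(\zeta),M_nbS(\zeta))$. This is a polynomial on $\CC\times\CC^m$, and $Q_n(\rho,0)=L_n(P_n)$.

Consider the linear map $\Theta(\gamma)=\kappa\eta_++\eta_-/\kappa$. Since $\kappa^{-2}C^+\subset C^+$, Lemma~\ref{lem:limit}(ii) shows that $\Theta(C^+\times C^-)\supset2\kappa^{-1}B$. By Lemma~\ref{lem:good}, the convex set $\Theta(\Gamma)$ is therefore a neighborhood of $0$. Choose $m+1$ good sequences whose limits are mapped by $\Theta$ to the vertices of a nondegenerate simplex with barycenter $0$. For $\lambda$ in the standard $m$-simplex, let $\gamma_n(\lambda)\to\gamma(\lambda)$ be the corresponding convex combination. Let $\lambda^*$ be the barycenter, so that $\Theta(\gamma(\lambda^*))=0$.

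We now express $F_n^\gamma$ through $Q_n$. For $\zeta$ near $\rho$, bounded $\gamma$ and large $n$, we solve $J(\zeta')=J(\zeta)-\alpha_\gamma(\zeta)/n$ in the form $\zeta'=\zeta e^\omega$. After multiplication by $2\zeta$ the equation reads
\[
\zeta^2e^\omega+e^{-\omega}=\zeta^2+1-\frac{(1+\zeta)^2\alpha_++(1-\zeta)^2\alpha_-}{2n},
\]
which also makes sense at $\zeta=0$. Since $\zeta^2\ne1$, the implicit function theorem gives a solution $\omega$ that is holomorphic in $(\zeta,\alpha_+/n,\alpha_-/n)$ and satisfies
\[
n\omega=\tfrac12\big(k(\zeta)\alpha_++\alpha_-/k(\zeta)\big)+O(1/n).
\]
Since $\eta_\gamma/S=-\frac i2(k\eta_++\eta_-/k)$, we have
\begin{equation}\label{eq:FQ}
F_n^\gamma(\zeta,b)=e^{-n\omega}Q_n(\zeta',b'),\qquad b'=e^\omega\,\frac{1-\zeta^2}{1-\zeta'^2}\Big(b-\frac i2\big(k\eta_++\eta_-/k\big)\Big).
\end{equation}

Take $\gamma=\gamma_n(\lambda)$ and real $b$. The maps $\Psi_n(\zeta,b,\lambda)=(\zeta',b')$ act between spaces of real dimension $2m+2$. Near $(\rho,0,\lambda^*)$ they converge in $C^1$ to
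\[
\Psi(\zeta,b,\lambda)=\Big(\zeta,\;b-\frac i2\big(k(\zeta)\eta_+(\lambda)+\eta_-(\lambda)/k(\zeta)\big)\Big).
\]
We have $\Psi(\rho,b,\lambda)=(\rho,b-\frac i2\Theta(\gamma(\lambda)))$. So $\Psi$ sends $(\rho,0,\lambda^*)$ to $(\rho,0)$, and its derivative there is invertible. By the inverse function theorem, there are fixed neighborhoods $\mathcal U$ of $(\rho,0,\lambda^*)$ and $\mathcal V\subset\CC\times\CC^m$ of $(\rho,0)$ such that $\Psi_n(\mathcal U)\supset\mathcal V$ for large $n$. The Jacobians are uniformly bounded on $\mathcal U$. Hence \eqref{eq:FQ} and \eqref{eq:H2} give
\[
\int_{\mathcal V}|Q_n|^2\le C\int_{\mathcal U}\big|F_n^{\gamma_n(\lambda)}(\zeta,b)\big|^2\le C',
\]
both integrals being taken with respect to Lebesgue measure.

By Montel's theorem, a subsequence of $(Q_n)$ converges locally uniformly on $\mathcal V$ to a holomorphic function $Q$. Taking $\zeta=\rho$ and $\lambda=\lambda^*$ in \eqref{eq:FQ}, we get
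\[
F_n^{\gamma_n(\lambda^*)}(\rho,b)\longrightarrow e^{-\frac12(\kappa\alpha_+(\lambda^*)+\alpha_-(\lambda^*)/\kappa)}\,Q(\rho,b)
\]
uniformly for small real $b$. Comparison with \eqref{eq:weak} shows that $Q(\rho,b)=\int f_\rho e^{i\xi\cdot b}d\xi$ for almost all such $b$. Both sides are continuous, so they agree at $b=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
By Lemmas~\ref{lem:fourier} and~\ref{lem:point}, along a subsequence the quantity $\det M_n\|L_n\|^2=L_n(P_n)^2$ converges to a limit that is at most $\Lambda$. By Proposition~\ref{prop:lower} the limit is at least $\Lambda$. So every sequence of degrees has a subsequence along which \eqref{eq:goal}, and hence \eqref{eq:normal}, holds.
\end{proof}

\section{Conclusion and discussion}\label{sec:end}

In the uniform norm, the diagonal of a diagonally-determined set settles the whole extremal problem. In $L^2$, a regular diagonal still fixes the exponential rate, the dependence on the weight, and the limiting distribution of the minimizer. The remaining factor measures how many vectors $\bv$ nearly satisfy \eqref{eq:dd}. It depends on $\Omega$ only through $\Omega-\Omega$.

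We have shown that regularity is sufficient, and Example~\ref{ex:fail} shows that some hypothesis is needed. We have not shown that regularity is necessary. Nor do we have a formula for irregular diameters, such as a chord joining a vertex of a polytope to an interior point of a facet.

Two further questions concern the weight and the norm. Our weights obey a power-type lower bound near the diameter, and it would be interesting to know how far this can be relaxed towards Szeg\H{o}'s condition. Both halves of the proof use Plancherel's theorem, so the least $L^p$-norm in $\Pi_n^*$ for $p\ne2,\infty$ would need a different argument.

\end{document}
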